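\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\finish}{\hfill$\square$\medskip}

\begin{document}

\title{Which Energy Functions of Vector Quantization Are Pseudo-Potentials, and How Differentiable Are They?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lepetz, N\'emoz-Gaillard and Aupetit stated that any vector quantization rule built on comparisons of distances has an energy which is a pseudo-potential, that is, a uniform limit of differentiable functions. This statement fails for the Self-Organizing Map, and we replace it by a necessary and sufficient condition. For each fixed data distribution, in any dimension $d$, the pseudo-potentials of this class are exactly the linear combinations of K-means energies of subsets of the prototypes. Apart from the treatment of ties, the same condition decides whether the mean adaptation rule is the gradient of any function at all. We give smooth approximations with an optimal error. We also find the exact Sobolev order of differentiability for square integrable densities: away from coincident prototypes, it is $(d+3)/2$ for the non-trivial gradient rules and $(d+1)/2$ for the non-gradient rules. As an application, the Neural-Gas keeps its prototypes apart and approaches stationary points almost surely, for every density with bounded support.
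\end{abstract}

\section*{Keywords}
Vector Quantization, energy function, pseudo-potential, Self-Organizing Maps, Neural-Gas, Lov\'asz extension, Radon transform

\section{Introduction}

A vector quantizer represents a data distribution $\mu$ on $\R^d$ by prototypes $w=(w_1,\dots,w_n)$. In the on-line algorithms, each datum $v$ moves the prototypes by
\begin{equation}\label{rule}
\Delta w_p=\alpha\,\psi_p(w,v)\,(v-w_p),
\end{equation}
where $\alpha$ is a step size and the neighborhood function $\psi_p$ depends on how the distances $|v-w_q|$ are ranked. The energy function and the mean field of the rule are
\begin{equation}\label{energy}
\begin{aligned}
E(w)&=\frac12\int\sum_{p}\psi_p(w,v)\,|v-w_p|^2\,d\mu(v),\\
G_p(w)&=\int\psi_p(w,v)\,(w_p-v)\,d\mu(v).
\end{aligned}
\end{equation}
Since $\psi_p$ jumps, neither the differentiability of $E$ nor the identity $\nabla E=G$ can be taken for granted.

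These questions have mostly been treated one algorithm at a time. For the K-means, $E$ is $C^1$ with gradient $G$ at distinct prototypes whenever $\mu$ has a density (Pag\`es, 1998; Dasgupta et al., 2022). Martinetz et al.\ (1993) derived the gradient identity for the Neural-Gas. In contrast, Erwin et al.\ (1992) showed that the Self-Organizing Map (SOM) is not a gradient descent for continuously distributed data. Cottrell et al.\ (1998) discuss the singularities of its energy, and Heskes (1999) recovers a gradient by changing the choice of the winner.

Lepetz, N\'emoz-Gaillard and Aupetit (2006), hereafter LNA, considered all such rules together. Their main theorem states that $E$ is always a \emph{pseudo-potential}, within $O(\eta)$ of differentiable functions obtained by removing tubes of width $\eta$ around the Vorono\"\i\ boundaries. They also point out that the convergence of the Neural-Gas remains to be proved.

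We show that their theorem needs a hypothesis on the rule, and we find the exact one: the total weight given to the $k$ nearest prototypes must depend only on which prototypes they are. Under this hypothesis the conclusion becomes much stronger, since $E$ is then a true potential for the rule. Without it, leaving ties aside, no distribution makes the rule a gradient. For both kinds of rules we determine how many derivatives $E$ has, and this number grows with $d$. To our knowledge, the two necessity statements and the sharp orders of differentiability are new. The algebra of Proposition 1 and the Radon estimate of Proposition 4 are classical, and are credited where they appear.

Section 2 fixes the notation and section 3 introduces the marginal rules. Section 4 states and proves the theorems, then treats the convergence of the Neural-Gas. Section 5 classifies the usual algorithms, and section 6 concludes.

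\section{Framework}

Let $D\subset\R^d$ be compact and convex, with non-empty interior and diameter $\delta$. Let $\mu$ be any probability measure on $D$ with $\mu(\partial D)=0$. It may be discrete or singular. Its density, if there is one, is denoted by $P$. Let $n\ge2$ and $N=\{1,\dots,n\}$. We write $\one_S\in\R^n$ for the indicator vector of $S\subset N$, and $\one=\one_N$. We put
\[
\sep(w)=\min_{p\ne q}|w_p-w_q|,\qquad
\Omega=\{w\in(\operatorname{int}D)^n:\ \sep(w)>0\}.
\]

A \emph{rule} is a map $\phi:\R^n\to\R^n$ such that $\phi(x)$ depends only on the signs ($-$, $0$ or $+$) of the differences $x_p-x_q$. Its neighborhood function is
\[
\psi_p(w,v)=\phi_p(x(w,v)),\qquad x_p(w,v)=\tfrac12|v-w_p|^2 .
\]
This is the class studied by LNA. We set
\[
\Phi(x)=\langle\phi(x),x\rangle,\qquad M=\max_x\sum_p|\phi_p(x)|,
\]
so that $E(w)=\int\Phi(x(w,v))\,d\mu(v)$. Both $E$ and $G$ are defined on all of $(\R^d)^n$.

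A vector $x$ without ties defines an \emph{ordering} $\sigma$ of $N$, by increasing $x_p$, and we write $\phi(\sigma)$ for $\phi(x)$. The vectors with a given ordering form an open convex cone. The rule is \emph{trivial} if $\phi(\sigma)$ does not depend on $\sigma$. It \emph{breaks ties by index} if, for every $x$, $\phi(x)$ is its value at the ordering obtained by ranking tied coordinates by their indices.

If $a$ comes immediately before $b$ in $\sigma$, exchanging them gives an ordering $\sigma'$. We call this a \emph{swap} of $(a,b)$, and we call $\phi(\sigma')-\phi(\sigma)$ its \emph{jump}.

Finally, $w$ is \emph{regular} if $x(w,v)$ has no ties for $\mu$-almost every $v$. By Fubini's theorem, Lebesgue-almost every $w$ is regular. If $\mu$ gives no mass to hyperplanes, every $w$ with $\sep(w)>0$ is regular. By dominated convergence, $G$ is continuous at regular points.

\section{Marginal rules and pseudo-potentials}

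\subsection{The family of marginal rules}

We say that $S\subset N$ \emph{leads} $x$ if $x_p<x_q$ for all $p\in S$ and $q\notin S$.

\medskip\noindent\textbf{Definition:} A rule is \emph{marginal} if there is a function $f$ on the subsets of $N$ such that
\begin{equation}\label{marg}
\sum_{p\in S}\phi_p(x)=f(S)\qquad\text{whenever $S$ leads $x$.}
\end{equation}
It is \emph{marginal off ties} if (\ref{marg}) holds for all $x$ without ties.
\medskip

The two notions agree for rules which break ties by index, because a set leading $x$ still leads once the ties are broken.

For a marginal rule, the $\phi(\sigma)$ are the marginal vectors of cooperative game theory (Shapley, 1971), and $x\mapsto-\Phi(-x)$ is the Choquet integral, or Lov\'asz extension, of $f$ (Lov\'asz, 1983). Formula (\ref{mobius}) below is its M\"obius representation (Chateauneuf and Jaffray, 1989). We include the short proof in order to cover ties.

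\medskip\noindent\textbf{Proposition 1:} \emph{The following are equivalent: $\phi$ is marginal; $\Phi$ is continuous; there are real numbers $\beta_T$ such that}
\begin{equation}\label{mobius}
\Phi(x)=\sum_{\emptyset\ne T\subset N}\beta_T\min_{p\in T}x_p .
\end{equation}
\emph{Moreover, $\phi$ is marginal off ties if and only if, for all $a\neq b$, the jump of every swap of $(a,b)$ is a multiple of $\one_{\{a\}}-\one_{\{b\}}$.}

\medskip\noindent\textit{Proof}: Let $\phi$ be marginal. M\"obius inversion gives numbers $\beta_T$ with $\sum_{\emptyset\neq T\subset S}\beta_T=f(N)-f(N\setminus S)$, that is, $f(S)=\sum_{T\cap S\ne\emptyset}\beta_T$. Let $u_1<\dots<u_k$ be the values of the coordinates of $x$, let $S_j=\{p:x_p\le u_j\}$ and $S_0=\emptyset$. Then
\[
\Phi(x)=\sum_j u_j\,[f(S_j)-f(S_{j-1})].
\]
The bracket is the sum of the $\beta_T$ for which $\min_{p\in T}x_p=u_j$. This proves (\ref{mobius}), which in turn implies continuity.

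Suppose that $\Phi$ is continuous and that $S$ leads $x$. Then $\phi(\theta x-\one_S)=\phi(x)$ for all $\theta>0$. Letting $\theta\to0$ gives (\ref{marg}) with $f(S)=-\Phi(-\one_S)$.

If $\phi$ is marginal off ties, then $\phi_p(\sigma)=f(S\cup\{p\})-f(S)$, where $S$ is the set of predecessors of $p$. So a swap of $(a,b)$ changes only $\phi_a$ and $\phi_b$, and preserves their sum. Conversely, two orderings led by $S$ are joined by swaps inside $S$ or inside $N\setminus S$. If the jumps have the stated form, these swaps preserve $\sum_{p\in S}\phi_p$.\finish

For a marginal rule, $\Phi$ is thus continuous, piecewise linear and positively homogeneous, and
\begin{equation}\label{lip}
|\Phi(x)-\Phi(y)|\le M\max_p|x_p-y_p|,\qquad \Phi(x+c\one)=\Phi(x)+cf(N).
\end{equation}

\subsection{Pseudo-potentials and the functions $E^\eta$}

Following LNA, we call $E$ a \emph{pseudo-potential} if it is a uniform limit on $D^n$ of differentiable functions. The uniform norm on $D^n$ is written $\|\cdot\|_\infty$.

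Our approximations smooth the integrand and remove no data. Fix a smooth even probability density $\omega$ supported in $[-1,1]^n$. For $0<\eta\le1$, put
\[
\Phi^\eta(x)=\int\Phi(x+\eta y)\,\omega(y)\,dy,\qquad
E^\eta(w)=\int\Phi^\eta(x(w,v))\,d\mu(v).
\]
These functions are $C^\infty$ for every rule. We also need the K-means energy of a non-empty subset $T$ of the prototypes:
\[
Q_T(w)=\frac12\int\min_{p\in T}|v-w_p|^2\,d\mu(v).
\]

\section{The energy is a pseudo-potential exactly for marginal rules}

\noindent\textbf{Theorem 1:} \emph{Fix any $\mu$ as in section 2 and any rule $\phi$.}

\emph{(A) The following are equivalent:}
\begin{itemize}
\item[(i)] \emph{$E$ is a pseudo-potential;}
\item[(ii)] \emph{$\phi$ is marginal;}
\item[(iii)] \emph{$E$ is a linear combination of the $Q_T$.}
\end{itemize}

\emph{(B) The following are equivalent, with derivatives taken in the sense of distributions on $\Omega$:}
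\begin{itemize}
\item[(iv)] \emph{$G$ is curl-free;}
\item[(v)] \emph{$\phi$ is marginal off ties;}
\item[(vi)] \emph{$\nabla E=G$.}
\end{itemize}
\emph{If (v) holds and $\mu$ gives no mass to hyperplanes, then $E$ is $C^1$ on $\Omega$. If $\phi$ breaks ties by index, all six conditions are equivalent.}
\medskip

Conditions (ii) and (v) involve neither $\mu$ nor $d$. Each of the other properties therefore holds for all distributions or for none. Note that (iv) holds as soon as $G$ is locally the gradient of some function, related to $E$ or not.

In the next theorem, $C$ depends only on $n,d,\delta,M$ and $\omega$.

\medskip\noindent\textbf{Theorem 2:} \emph{(a) For a marginal rule and any $\mu$, we have $\|E-E^\eta\|_\infty\le M\eta$, and $\nabla E^\eta$ is $(C/\eta)$-Lipschitz on $D^n$.}

\emph{(b) This order is optimal for every non-trivial marginal rule and every $\mu$. For each $A>0$ there is $c>0$ such that, for small $\eta$, every function $U$ with an $(A/\eta)$-Lipschitz gradient satisfies $\|E-U\|_\infty\ge c\eta$.}

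\emph{(c) Suppose that $\mu$ has a density bounded by $B$, and let $w\in\Omega$. For every rule, $|E(w)-E^\eta(w)|\le CB\eta/\sep(w)$. For a marginal rule,}
\[
|E(w)-E^\eta(w)|\le\frac{CB\eta^2}{\sep(w)},\qquad
|\nabla E^\eta(w)-G(w)|\le\frac{CB\eta}{\sep(w)} .
\]

So for bounded densities, an $O(\eta)$ approximation exists throughout the class of LNA as long as the prototypes are kept apart. For marginal rules, the error there is $O(\eta^2)$.

Our third result measures differentiability in the $L^2$ Sobolev spaces $H^\nu$. It assumes no smoothness of the density.

\medskip\noindent\textbf{Theorem 3:} \emph{Let $\phi$ be a non-trivial rule, and put}
\[
\nu_\phi=\begin{cases}(d+3)/2&\text{if $\phi$ is marginal off ties,}\\ (d+1)/2&\text{otherwise.}\end{cases}
\]
\emph{Then $E\in H^{\nu_\phi}_{\rm loc}(\Omega)$ for every density $P\in L^2(D)$. There is a density, continuous and positive on $D$, for which $E\notin H^\nu_{\rm loc}(\Omega)$ for all $\nu>\nu_\phi$.}
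\medskip

For a trivial rule and any density, $E$ is a polynomial on $\Omega$. The theorem thus settles the order of differentiability of every rule in the class.

\subsection{Proof of Theorem 1}

The difficulty lies in the necessity of (ii) and (v). The measure is given, so we cannot concentrate it near one Vorono\"\i\ boundary, and the contributions of different boundaries might cancel. Propositions 2 and 3 exclude this.

\subsubsection{Continuity of the energy}

We line up the prototypes near the edge of $D$, where nearly all the data rank them in the same way.

\medskip\noindent\textbf{Proposition 2:} \emph{If $E$ is continuous on $(\operatorname{int}D)^n$, then $\Phi$ is continuous.}

\medskip\noindent\textit{Proof}: Choose $v_1\in\operatorname{int}D$, take a nearest point of $\partial D$ as the origin, and let $e=v_1/|v_1|$. A supporting hyperplane of $D$ at $0$ also supports the ball of center $v_1$ and radius $|v_1|$, so it is $e^\perp$. Hence $s(v)=\langle v,e\rangle$ is positive $\mu$-almost everywhere. Put $\bar s=\int s\,d\mu>0$.

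For $t\in(0,\infty)^n$ let $w[t]=(t_1e,\dots,t_ne)$. For small $\varepsilon>0$, $w[\varepsilon t]$ lies in $(\operatorname{int}D)^n$, and
\begin{equation}\label{edge}
x(w[\varepsilon t],v)=\tfrac12|v|^2\one+\varepsilon z^\varepsilon(v),\qquad
z_p^\varepsilon(v)=-s(v)t_p+\tfrac\varepsilon2t_p^2 .
\end{equation}
Since $z^\varepsilon_p-z^\varepsilon_q=-(t_p-t_q)\big(s-\varepsilon(t_p+t_q)/2\big)$, this vector is ranked like $-t$, ties included, as soon as $s(v)>\varepsilon\max_pt_p$.

Fix $t$ and $r\in\R^n$, and define
\begin{align*}
c&=\lim_{\theta\downarrow0}\phi(-t-\theta r)-\phi(-t),\\
c^\varepsilon(v)&=\lim_{\theta\downarrow0}\phi\big(x(w[\varepsilon(t+\theta r)],v)\big)-\phi\big(x(w[\varepsilon t],v)\big).
\end{align*}
The limits exist because a polynomial in $\theta$ has constant sign for small $\theta>0$. The $c^\varepsilon$ are uniformly bounded, and $c^\varepsilon(v)=c$ when $s(v)>\varepsilon\max_pt_p$. Continuity of $E$ at $w[\varepsilon t]$ and dominated convergence give
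\begin{equation}\label{nojump}
\int\big\langle c^\varepsilon(v),\ \tfrac12|v|^2\one+\varepsilon z^\varepsilon(v)\big\rangle\,d\mu(v)=0 .
\end{equation}

Letting $\varepsilon\to0$ yields $\langle c,\one\rangle=0$. For $t=\one$ we have $c=\phi(-r)-\phi(0)$ with $r$ arbitrary, so the total weight $\langle\phi(x),\one\rangle$ does not depend on $x$.

Return to a general $t$. We now know that $\langle c^\varepsilon(v),\one\rangle=0$ for every $v$. Dividing (\ref{nojump}) by $\varepsilon$ and letting $\varepsilon\to0$ gives $\bar s\,\langle c,t\rangle=0$.

Let $x$ lie in the closure of the cone of an ordering $\sigma$. Write $x=-t+u\one$ with $t\in(0,\infty)^n$, and take $-r$ in the open cone. Then $c=\phi(\sigma)-\phi(x)$ and $\langle c,x\rangle=0$, that is, $\Phi(x)=\langle\phi(\sigma),x\rangle$. So $\Phi$ is continuous on each of finitely many closed sets which cover $\R^n$.\finish

\subsubsection{The curl of the mean field}

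Here cancellations between boundaries can occur near a given configuration. We show that they cannot occur near all configurations at once.

\medskip\noindent\textbf{Proposition 3:} \emph{If $G$ is curl-free on $\Omega$, then $\phi$ is marginal off ties.}

\medskip\noindent\textit{Proof}: \emph{Step 1: reduction to a line.} Take as origin a point of the support of $\mu$ in $\operatorname{int}D$, and let $B(0,2r)\subset D$. Let $\chi$ be a smooth probability density supported in $B(0,r)$ and positive near $0$. The mean field of $\mu*\chi$ is
\[
\tilde G(w)=\int G(w_1-y,\dots,w_n-y)\,\chi(y)\,dy .
\]
It is curl-free on the configurations of distinct prototypes in $B(0,r)$. It is also continuous there, because $\mu*\chi$ has a density. Hence it is locally the gradient of a $C^1$ function.

Fix a unit vector $e$ and let $g_p(t)=\langle\tilde G_p(t_1e,\dots,t_ne),e\rangle$. For small distinct $t_p$, the field $g$ is again locally a gradient. Under $\mu*\chi$, the variable $s=\langle v,e\rangle$ has a smooth density $\pi$ with $\pi(0)>0$. The distances $|v-t_pe|$ are ranked like the $|s-t_p|$.

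Call $t\in\R^n$ \emph{generic} if the $t_p$ are distinct and the midpoints $m_{ij}=(t_i+t_j)/2$ of distinct pairs $\{i,j\}$ are distinct. As $s$ increases, the ordering then changes only at the points $m_{ij}$, by a swap of $i$ and $j$. Let $c^{ij}=c^{ji}\in\R^n$ be the jump of that swap. It is locally constant in $t$, and unchanged when $t$ is multiplied by $\varepsilon>0$. If $\phi^-$ denotes the value of the rule to the left of all the midpoints,
\[
g_p(t)=\phi_p^-\int_\R(t_p-s)\pi(s)\,ds+\sum_{i<j}c_p^{ij}\int_{m_{ij}}^\infty(t_p-s)\pi(s)\,ds .
\]
So $g$ is smooth near generic points, and for $a\ne b$,
\[
\partial_ag_b=-\frac12\sum_{j\ne a}c_b^{aj}\,(t_b-m_{aj})\,\pi(m_{aj}).
\]
We write $\partial_ag_b=\partial_bg_a$ at $\varepsilon t$, divide by $\varepsilon$ and let $\varepsilon\to0$. For every generic $t$ this gives
\[
\sum_{j\ne a}c_b^{aj}(t_b-m_{aj})=\sum_{j\ne b}c_a^{bj}(t_a-m_{bj}).
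\]
Locally both sides are linear forms in $t$. Comparing the coefficients of $t_j$ for $j\ne a,b$, and permuting the roles of the indices, we obtain
\begin{equation}\label{sym}
c_j^{ab}=c_a^{bj}=c_b^{aj}\qquad(a,b,j\text{ distinct}).
\end{equation}
Comparing the coefficients of $t_b$ and using (\ref{sym}), we obtain
\begin{equation}\label{trace}
c_a^{ab}+c_b^{ab}=-3\sum_{j\ne a,b}c_j^{ab}.
\end{equation}

Every swap of $(a,b)$ occurs in this way. Indeed, choose positive numbers $\ell_p$ ranked as required, with $\ell_a=\ell_b$ as the only equality. Put $t_a=-\ell_a$ and $t_p=\ell_p$ for $p\ne a$, and perturb $t$ slightly to make it generic. The swap at $m_{ab}$ is then the given one.

\emph{Step 2: dependence on the other prototypes.} Let $j\ne a,b$. We claim that the $j$-th coordinate of the jump of a swap of $(a,b)$ depends only on $a,b,j$ and on the set $S$ of indices ranked before $a$ and $b$.

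It suffices to compare two swaps whose orderings differ by the exchange of two adjacent indices $k,l\notin\{a,b\}$. Choose the $\ell_p$ with the two equalities $\ell_a=\ell_b$ and $\ell_k=\ell_l$. Put $t_p=-\ell_p$ for $p=a,k$, and $t_p=\ell_p$ otherwise. Then $m_{ab}=m_{kl}$. Every other failure of genericity defines a different hyperplane, so after a small perturbation inside $\{m_{ab}=m_{kl}\}$ this is the only failure. On the two sides of this hyperplane, $c^{ab}$ equals the two jumps to be compared, while $c^{aj}$ is the same. The identity $c^{ab}_j=c^{aj}_b$ proves the claim.

We denote this coordinate by $\kappa(S;a,b,j)$ and put $K(a,b,j)=\kappa(\emptyset;a,b,j)$. Reversing a swap reverses its jump, so $K(b,a,j)=-K(a,b,j)$.

Now let $A\subset N\setminus\{a,b,j\}$. Take a generic $t$ with $t_a<t_b<t_j$, with exactly the points indexed by $A$ between $t_a$ and $t_b$, and with no point between $t_b$ and $t_j$. At the midpoint of a pair, the prototypes ranked before the pair are those lying between its two members. So (\ref{sym}) reads
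\[
\kappa(A;a,b,j)=K(b,j,a)=\kappa(A\cup\{b\};a,j,b).
\]
The case $A=\emptyset$ shows that $K$ is invariant under cyclic permutations, hence alternating. The general case then gives
\begin{equation}\label{sign}
\kappa(S;a,b,j)=\begin{cases}K(a,b,j)&\text{if }j\notin S,\\-K(a,b,j)&\text{if }j\in S.\end{cases}
\end{equation}

\emph{Step 3: a closed chain of swaps.} By (\ref{trace}), a swap of $(a,b)$ changes the total weight $\sum_p\phi_p$ by $-2\sum_{j\ne a,b}\kappa(S;a,b,j)$. Place three indices $a,b,k$ in the first three positions and follow the chain
\[
abk\to bak\to bka\to kba\to kab\to akb\to abk .
\]
An index $j\notin\{a,b,k\}$ contributes nothing in total, by (\ref{sign}), because each pair is swapped once in each direction. In each of the six swaps, (\ref{sign}) shows that the remaining member of $\{a,b,k\}$ has $\kappa=K(a,b,k)$. The total weight returns to its initial value, so $-12K(a,b,k)=0$.

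Therefore every swap of $(a,b)$ has $c_j^{ab}=0$ for $j\ne a,b$ (an empty condition if $n=2$). By (\ref{trace}), $c^{ab}_a+c^{ab}_b=0$. Proposition 1 completes the proof.\finish

\subsubsection{End of the proof}

A pseudo-potential is continuous, so (i) implies (ii) by Propositions 2 and 1. Integrating (\ref{mobius}) shows that (ii) implies (iii). Under (iii), $E$ is continuous on the compact set $D^n$, hence a uniform limit of polynomials, which gives (i).

Clearly (vi) implies (iv), and (iv) implies (v) by Proposition 3. Assume (v). Breaking ties by index changes neither $E$ nor $G$ at regular points, so we may suppose that $\phi$ is marginal. By (\ref{lip}), the functions $w\mapsto\Phi(x(w,v))$ are locally Lipschitz, uniformly in $v\in D$. If $x(w,v)$ has no ties, such a function is differentiable at $w$, with partial gradients $\psi_p(w,v)(w_p-v)$. As in the known argument for the K-means, dominated convergence shows that $E$ is differentiable at every regular point, with $\nabla E=G$. Since $E$ is locally Lipschitz and almost every point is regular, (vi) follows.

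If $\mu$ gives no mass to hyperplanes, all points of $\Omega$ are regular and $G$ is continuous there, so $E$ is $C^1$ on $\Omega$. Finally, (ii) and (v) agree when ties are broken by index.\finish

\subsection{Proof of Theorem 2}

(a) By (\ref{lip}), $|\Phi^\eta-\Phi|\le M\eta$ and $\sum_p|\partial_p\Phi^\eta|\le M$. Putting one derivative on $\Phi$ and one on the kernel bounds the second derivatives of $\Phi^\eta$ by $C/\eta$. The first and second derivatives of $w\mapsto x(w,v)$ are bounded for $w\in D^n$ and $v\in D$. The chain rule and an integration in $v$ give the result.

(b) We use the configurations of Proposition 2. By (\ref{edge}), (\ref{lip}) and homogeneity,
\[
E(w[\varepsilon t])=E(w[0])+\varepsilon\,\bar s\,\Phi(-t)+O(\varepsilon^2).
\]
The rule is non-trivial, so the continuous function $t\mapsto\Phi(-t)$ is not affine on $(0,\infty)^n$. Hence this set contains $t,t'$ with $\Phi(-t)+\Phi(-t')\ne2\Phi(-(t+t')/2)$.

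Consider the second difference formed at $w[\varepsilon t]$, $w[\varepsilon t']$ and their midpoint. For $E$, its modulus is at least $c_1\varepsilon$ when $\varepsilon$ is small. For $U$, it is at most $c_2A\varepsilon^2/\eta$. Here $c_1,c_2>0$ do not depend on $\varepsilon$, $\eta$ or $U$. Thus
\[
4\|E-U\|_\infty\ge c_1\varepsilon-c_2A\varepsilon^2/\eta,
\]
and we take $\varepsilon=c_1\eta/(2c_2A)$.

(c) As in LNA, we isolate a tubular set, here
\[
T^\eta=\{v\in D:\ |x_p(w,v)-x_q(w,v)|\le2\eta\text{ for some }p\ne q\}.
\]
The condition for a pair $p,q$ defines a slab of width $4\eta/|w_p-w_q|$. In every orthonormal frame $D$ lies in a cube of side $\delta$, so
\[
\mu(T^\eta)\le2n^2\delta^{d-1}B\eta/\sep(w).
\]
For $v\notin T^\eta$, $\Phi$ is linear near the cube $x(w,v)+[-\eta,\eta]^n$. Since $\omega$ is even, $\Phi^\eta=\Phi$ and $\nabla\Phi^\eta=\phi$ at $x(w,v)$. For $v\in T^\eta$, every rule satisfies $|\Phi^\eta-\Phi|\le M(\delta^2+1)$ at $x(w,v)$. A marginal rule satisfies $|\Phi^\eta-\Phi|\le M\eta$ and $\sum_p|\partial_p\Phi^\eta-\phi_p|\le2M$. Integrating over $T^\eta$ gives the three bounds.\finish

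\subsection{Proof of Theorem 3}

The data which produce a given ordering form an intersection of $n-1$ half-spaces. The key observation is that these half-spaces are independent coordinates on the space of prototypes. This lets us treat them one at a time.

\subsubsection{Integrals over a half-space}

Write $v=(v',v_d)$. For $(y,z)\in\R^{d-1}\times\R$, let
\[
\Pi_{y,z}=\{v:\ v_d<z+\langle y,v'\rangle\},\qquad \mathcal Hg(y,z)=\int_{\Pi_{y,z}}g(v)\,dv .
\]
When $d=1$, the variables $v'$ and $y$ are absent. The next statement is a form of the smoothing property of the Radon transform (Natterer, 1986, section II.5).

\medskip\noindent\textbf{Proposition 4:} \emph{The operator $\mathcal H$ is continuous from $L^2(D)$ to $H^{(d+1)/2}_{\rm loc}(\R^d)$.}

\medskip\noindent\textit{Proof}: By density, let $g$ be smooth and supported in a fixed ball $B(0,R)$. We have $|\mathcal Hg|\le C\|g\|_2$. The first derivatives of $\mathcal Hg$ are $\mathcal Rg$ and the $\mathcal R(v_ig)$ for $i<d$, where
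\[
\mathcal Rg(y,z)=\int g(v',z+\langle y,v'\rangle)\,dv'
=\frac1{2\pi}\iint\tilde g(v',\tau)\,e^{i\tau(z+\langle y,v'\rangle)}\,dv'\,d\tau
\]
and $\tilde g$ is the Fourier transform in $v_d$. So it is enough to bound $\mathcal Rg$ in $H_{\rm loc}^{(d-1)/2}$.

Each derivative of the part $|\tau|\le1$ is bounded by a constant times $\|g\|_2$. For the part $|\tau|>1$, the substitution $\xi=\tau v'$ shows that its Fourier transform in $(y,z)$ is a constant times $|\tau|^{1-d}\tilde g(\xi/\tau,\tau)$. This vanishes unless $|\xi|\le R|\tau|$. The squared $H^{(d-1)/2}$ norm of this part is therefore at most
\[
C\iint|\tau|^{d-1}\,|\tau|^{2-2d}\,|\tilde g(\xi/\tau,\tau)|^2\,d\xi\,d\tau
=C\iint|\tilde g(v',\tau)|^2\,dv'\,d\tau ,
\]
which is a constant times $\|g\|_2^2$.\finish

\subsubsection{The bisectors as coordinates}

Let $V_\sigma(w)$ be the set of $v$ for which $x(w,v)$ has the ordering $\sigma$. On $\Omega$, the energy and the coordinates of $G$ are finite sums of polynomials in $w$ multiplied by functions
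\[
I(w)=\int_{V_\sigma(w)}g(v)\,dv ,
\]
where $g\in L^2(D)$ is the product of $P$ and a polynomial.

Relabel so that $\sigma=(1,\dots,n)$, and fix $w^0\in\Omega$. Then $V_\sigma(w)=\bigcap_{k<n}\Pi_k(w)$, where $\Pi_k(w)$ is the half-space of points closer to $w_k$ than to $w_{k+1}$. For each $k$, use an orthonormal frame whose last vector points along $w^0_{k+1}-w^0_k$. In this frame $\Pi_k(w)=\Pi_{y_k,z_k}$, where $(y_k,z_k)$ is a smooth function of $w$ near $w^0$.

The prototype $w_{k+1}$ is the mirror image of $w_k$ in $\partial\Pi_k(w)$. Hence the map
\[
w\longmapsto\big(w_1,(y_1,z_1),\dots,(y_{n-1},z_{n-1})\big)\in(\R^d)^n
\]
has a smooth left inverse, and is a local diffeomorphism. Such a change of coordinates preserves local Sobolev spaces.

In the new coordinates, $I$ does not depend on $w_1$. As a function of $(y_k,z_k)$ alone it equals $\mathcal Hg_k$, where $g_k$ is $g$ multiplied by the indicators of the other half-spaces. Since $\|g_k\|_2\le\|g\|_2$, Proposition 4 bounds $I$ locally in $H^{(d+1)/2}$ in each block of variables, uniformly in the other blocks.

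Multiply $I$ by a product of smooth cutoffs, one for each block. If $\xi_1,\dots,\xi_n$ are the frequencies of the blocks, then $(1+\sum_k|\xi_k|^2)^\nu\le C\sum_k(1+|\xi_k|^2)^\nu$. Plancherel's theorem now shows that $I$ is locally in $H^{(d+1)/2}$ in all the variables jointly.

Thus $E$ and $G$ belong to $H^{(d+1)/2}_{\rm loc}(\Omega)$ for every rule. If the rule is marginal off ties, then $\nabla E=G$ by Theorem 1, and so $E\in H^{(d+3)/2}_{\rm loc}(\Omega)$.

\subsubsection{The exponents cannot be raised}

Take the origin in $\operatorname{int}D$, and let $e$ be the last basis vector. Given a swap of $(a,b)$ with jump $c$, consider small positive vectors $x^0$ ranked as in the swap, with $x^0_a=x^0_b$ as the only tie. Put $w_a^0=-\sqrt{2x_a^0}\,e$ and $w_p^0=\sqrt{2x^0_p}\,e$ for $p\ne a$. Then $w^0\in\Omega$ and $x(w^0,0)=x^0$.

We choose the swap, $x^0$ and an integrand $L(w,v)$ whose jump $J(w,v)$ across the bisector of $w_a,w_b$ does not vanish at $(w^0,0)$.
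\begin{itemize}
\item If $\phi$ is not marginal off ties, Proposition 1 provides a swap for which $\langle c,\cdot\rangle$ is not identically zero on $\{x_a=x_b\}$. We choose $x^0$ with $\langle c,x^0\rangle\ne0$ and take $L=\Phi(x(w,v))$, the integrand of $E$. Then $J=\langle c,x(w,v)\rangle$.
\item If $\phi$ is marginal off ties, non-triviality provides a swap and an index $p$ with $c_p\ne0$. We take $L=\psi_p(w,v)\langle w_p-v,e\rangle$, the integrand of a first derivative of $E$. Then $J=c_p\langle w_p-v,e\rangle$.
\end{itemize}
Changing the sign of $L$ if needed, assume $J(w^0,0)>0$. Let $I_g(w)=\int_DL(w,v)g(v)\,dv$. In both cases, it suffices to find a positive continuous $g$ such that $I_g\notin H^\nu_{\rm loc}(\Omega)$ for all $\nu>(d+1)/2$, and then to normalize $g$.

Use coordinates $(y,z,u)$ centered at $w^0$. Here $\Pi_{y,z}$ is the set of points closer to $w_a$ than to $w_b$, and $u$ is the displacement of the prototypes other than $w_b$. For $(w,v)$ near $(w^0,0)$ and $v$ off the bisector, $L$ equals a smooth function minus $J$ times the indicator of $\Pi_{y,z}$.

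Let $\chi\ge0$ be smooth with small support and $\chi(0)>0$. Put $g_\lambda(v)=\chi(v)e^{i\lambda v_d}$. Two integrations by parts in $v_d$ give, uniformly near $w^0$ as $\lambda\to\infty$,
\[
I_{g_\lambda}=\frac{ie^{i\lambda z}}{\lambda}\int(J\chi)\big|_{v_d=z+\langle y,v'\rangle}\;e^{i\lambda\langle y,v'\rangle}\,dv'+O(\lambda^{-2}).
\]
If $|\lambda y|$, $|z|$ and $|u|$ are less than a small constant, the real part of the integral is bounded below by a positive constant. Choose smooth $\theta_1,\theta_2,\theta_3\ge0$, positive at $0$ and with correspondingly small supports, and let
\[
\Theta_\lambda(y,z,u)=\theta_1(\lambda y)\,\theta_2(z)\,\theta_3(u)\,e^{-i\lambda z}.
\]
For large $\lambda$ and $\nu>0$, we have
\[
\Big|\int I_{g_\lambda}\Theta_\lambda\Big|\ge c_0\lambda^{-d},\qquad
\|\Theta_\lambda\|_{H^{-\nu}}\le C_\nu\lambda^{-\nu-(d-1)/2},
\]
with $c_0>0$. The second bound follows by taking the $H^{-\nu}$ norm in $z$ and the $L^2$ norm in $(y,u)$.

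Fix $\nu>(d+1)/2$, and consider the functionals
\[
g\longmapsto\lambda^{\nu+(d-1)/2}\int I_g\Theta_\lambda
\]
on the real Banach space $C(D)$. Testing them on the real and imaginary parts of $g_\lambda$ shows that their norms are at least of order $\lambda^{\nu-(d+1)/2}$, which tends to infinity. By the Banach--Steinhaus theorem, their values are unbounded for every $g$ in a dense $G_\delta$ set. Their values are bounded when $I_g\in H^\nu_{\rm loc}(\Omega)$.

Intersect these sets over the rational $\nu>(d+1)/2$. The intersection is dense by Baire's theorem, so it contains a positive function.\finish

\subsection{What these results change}

\noindent\textbf{Consequence 1}: The theorem of LNA does not hold for their whole class. Take the uniform density on $[0,1]$ and a SOM chain $1-2-3$, with weight $1$ for the winner and its neighbors and $0$ otherwise. Fix $w_3=1$ and let $w_1,w_2\to1/2$. In the limit, unit $2$ wins on $[0,1/2]$ or on $[1/2,3/4]$, according to the order of $w_1$ and $w_2$. The two limits of $E$ differ by
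\[
\frac12\int_0^{1/2}(1-v)^2dv-\frac12\int_{1/2}^{3/4}(1-v)^2dv=\frac{49}{384}.
\]
So $E$ is not a uniform limit of continuous functions. The proof of LNA uses a lower bound $\eta^2$ on differences of squared distances, which is lost when two prototypes meet.

\medskip\noindent\textbf{Consequence 2}: The rules which break ties by index form a space of dimension $n\cdot n!$, and the marginal ones form a subspace of dimension $2^n-1$. The uniform distance from $E$ to the continuous functions is a seminorm in $\phi$, whose kernel is this subspace by Theorem 1. In finite dimension it is therefore comparable to the distance from $\phi$ to the marginal rules, with constants depending on $\mu$, $D$ and $n$.

\medskip\noindent\textbf{Consequence 3}: For any density, continuous or not, a pseudo-potential of this class is a true potential on $\Omega$. This agrees with the known result for the K-means, but not with the example of section 4.2 of LNA. That example compares two linear forms. In the notation used there, only one of them applies to small variations when $\lambda>0$, and the two are equal when $\lambda=0$ because $w_1=-w_2$.

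\medskip\noindent\textbf{Consequence 4}: In mean square, the approximation improves with the dimension. Let $P\in L^2(D)$ and $\chi\in C_c^\infty(\Omega)$. Removing from $\chi E$ the frequencies above $1/\eta$ gives a smooth function. By Theorem 3, the $L^2$ error is $O(\eta^{(d+1)/2})$ for every rule, the SOM included, and $O(\eta^{(d+3)/2})$ for marginal rules.

\subsection{Consequence for the convergence of the Neural-Gas}

The Neural-Gas gives the weight $h_j$ to the prototype of rank $j$, where $h_0>\dots>h_{n-1}\ge0$. We break ties by index. The rule is then marginal, with $f(S)=\sum_{j<|S|}h_j$.

Let $w^k$ be generated by (\ref{rule}) from any $w^0\in D^n$, with independent data of law $\mu$ and deterministic steps such that
\[
0<\alpha_k\le1/h_0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty .
\]
The sequence stays in $D^n$ by convexity. For the K-means, the convergence theorem of Pag\`es (1998) holds on the event that the prototypes stay apart. That of Dasgupta et al.\ (2022) assumes that stationary points do not accumulate at coincident prototypes. We use the same kind of supermartingale argument, but for the Neural-Gas the separation can be proved. Put
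\[
\gamma=\min_j(h_j-h_{j+1}),\qquad
\rho=\min_{|e|=1,\ m\in D}\int|\langle v-m,e\rangle|\,d\mu(v).
\]
By compactness, $\rho>0$ unless $\mu$ is carried by a hyperplane.

\medskip\noindent\textbf{Theorem 4:} \emph{The following hold almost surely.}

\emph{(a) $E(w^k)$ converges, and $\liminf_k\sep(w^k)\ge\gamma\rho/h_0$.}

\emph{(b) If $\mu$ gives no mass to hyperplanes, the limit points of $(w^k)$ form a connected set. At each of them the prototypes are distinct, $E$ is differentiable and $\nabla E=0$.}

\emph{(c) If $\mu$ has finite support and $h_{n-1}>0$, then $(w^k)$ converges.}

\medskip\noindent\textit{Proof}: By the rearrangement inequality, $\Phi(x')\le\langle\phi(x),x'\rangle$ for all $x,x'$. This fact also underlies the batch algorithm of Cottrell et al.\ (2006). It gives
\[
E(w+\zeta)\le E(w)+\langle G(w),\zeta\rangle+\tfrac{h_0}2|\zeta|^2 .
\]
Hence, for a constant $C$ and with $\mathcal F_k$ denoting the past,
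\[
\mathbb E[E(w^{k+1})\mid\mathcal F_k]\le E(w^k)-\alpha_k|G(w^k)|^2+C\alpha_k^2 .
\]
So $E(w^k)+\sum_{l<k}\alpha_l|G(w^l)|^2+C\sum_{l\ge k}\alpha_l^2$ is a non-negative supermartingale (Robbins and Siegmund, 1971). Almost surely, $E(w^k)$ therefore converges and
\begin{equation}\label{sum}
\sum_k\alpha_k|G(w^k)|^2<\infty .
\end{equation}

Fix $p\ne q$, and let $z=w_p-w_q$ and $m=(w_p+w_q)/2$. One step replaces $z$ by
\[
z^+=\Big(1-\alpha\frac{\psi_p+\psi_q}2\Big)z+\alpha(\psi_p-\psi_q)(v-m).
\]
We always have $|\psi_p-\psi_q|\ge\gamma$. If $z\ne0$, put $e=z/|z|$. Since $x_q-x_p=\langle v-m,z\rangle$, we have $(\psi_p-\psi_q)\langle v-m,e\rangle\ge\gamma|\langle v-m,e\rangle|$. Projecting on $e$ gives
\[
|z^+|\ge(1-\alpha h_0)|z|+\alpha\gamma|\langle v-m,e\rangle| .
\]
If $z=0$, the same inequality holds with any fixed unit vector $e$. Therefore
\[
|z^{k+1}|\ge(1-\alpha_kh_0)|z^k|+\alpha_k\gamma\rho+\alpha_k\xi_k ,
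\]
where the $\xi_k$ are bounded martingale differences. The series $\sum\alpha_k\xi_k$ converges almost surely, so $r_k=\sum_{l\ge k}\alpha_l\xi_l\to0$. The numbers $u_k=|z^k|+r_k$ satisfy
\[
u_{k+1}\ge(1-\alpha_kh_0)\,u_k+\alpha_kh_0\,(\gamma\rho/h_0+r_k).
\]
As $\sum\alpha_k=\infty$, we get $\liminf u_k\ge\gamma\rho/h_0$. This proves (a).

Since $|w^{k+1}-w^k|\le C\alpha_k\to0$ and $D^n$ is compact, the limit set is connected. Let $w^*$ be a limit point, and suppose that $|G|\ge c>0$ on a ball $B(w^*,2r)$. After each visit to $B(w^*,r)$, the sequence uses steps of total size at least $r/C$ from points of $B(w^*,2r)$. Every tail of the series (\ref{sum}) is then at least $c^2r/C$, which is impossible. So $|G|$ is not bounded away from zero on any neighborhood of $w^*$.

In case (b), $\rho>0$, so $\sep(w^*)>0$ and $w^*$ is regular. Then $G$ is continuous at $w^*$, and the end of the proof of Theorem 1 gives $\nabla E(w^*)=G(w^*)=0$.

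In case (c), each assignment of orderings to the data points defines an affine map of $w$ through (\ref{energy}). It is invertible because $h_{n-1}>0$. At every point, $G$ agrees with one of these finitely many maps, so $w^*$ is the zero of one of them. The limit set is finite and connected, hence a single point.\finish

\section{Application to existing rules}

Unless stated otherwise, ties are broken by index. By Proposition 1, it is then enough to inspect the swaps.

\subsection{K-means and Neural-Gas}

The K-means is marginal, with $f(S)=1$ for $S\ne\emptyset$, and so is the Neural-Gas. Both have the order of differentiability $(d+3)/2$.

In the version of the Neural-Gas written by LNA, tied prototypes share the best rank. The total weight is then $nh_0$ when all the prototypes coincide, and $\sum_jh_j$ when there are no ties. This version is only marginal off ties. Its energy is discontinuous on $D^n$, although it agrees with the continuous one at every regular point.

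\subsection{Self-Organizing Maps and other graph neighborhoods}

Here $\phi_p=h_{qp}$, where $q$ is the winner. Only the swaps of the first two indices $(a,b)$ matter, and their jump is $(h_{bp}-h_{ap})_p$. The rule is marginal if and only if, for all $a\neq b$,
\[
h_{ap}=h_{bp}\quad(p\ne a,b)\qquad\text{and}\qquad h_{aa}-h_{ba}=h_{bb}-h_{ab}.
\]
Equivalently, there are numbers $u_p$ and $u$ with $h_{qp}=u_p$ for $q\ne p$ and $h_{pp}=u_p+u$. Such a rule carries no neighborhood structure.

In particular, let $h_{qp}$ be a strictly decreasing function of the distance in a connected graph which is not complete. Then, for every $\mu$ and every $d$, the energy is not a pseudo-potential and the mean field is not a gradient on $\Omega$. The order of differentiability is $(d+1)/2$.

\subsection{Recruiting rules}

The Recruiting SOM has the form just treated. In the Recruiting Neural-Gas, as described by LNA, all the Neural-Gas weights are multiplied by a factor $\epsilon_q$ attached to the winner. A swap of the first two indices changes the total weight by $(\epsilon_b-\epsilon_a)\sum_jh_j$. The rule is therefore marginal exactly when all the factors are equal.

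\section{Conclusion}

For rules built on comparisons of distances, one finite condition decides both whether the energy is a pseudo-potential and, up to ties, whether the rule is a gradient descent. The answer does not depend on the data, and the energies which qualify are the linear combinations of K-means energies. For square integrable densities, this condition is worth exactly one derivative, in addition to the $(d+1)/2$ derivatives which every rule has away from coincident prototypes.

Our convergence theorem concerns the Neural-Gas with fixed weights. Two further questions are not treated here:
\begin{itemize}
\item the characterization for rules which compare weighted sums of squared distances, such as that of Heskes (1999);
\item the Neural-Gas with a neighborhood width tending to zero, for which the separation bound of Theorem 4 degenerates.
\end{itemize}

\section*{References}
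\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Chateauneuf, A. and Jaffray, J.-Y. (1989). Some characterizations of lower probabilities and other monotone capacities through the use of M\"obius inversion. \emph{Mathematical Social Sciences}, 17:263--283.
\item Cottrell, M., Fort, J.-C., and Pag\`es, G. (1998). Theoretical aspects of the SOM algorithm. \emph{Neurocomputing}, 21:119--138.
\item Cottrell, M., Hammer, B., Hasenfuss, A., and Villmann, T. (2006). Batch and median neural gas. \emph{Neural Networks}, 19:762--771.
\item Dasgupta, S., Mahajan, G., and So, G. (2022). Convergence of online $k$-means. arXiv:2202.10640.
\item Erwin, E., Obermayer, K., and Schulten, K. (1992). Self-organizing maps: ordering, convergence properties and energy functions. \emph{Biological Cybernetics}, 67:47--55.
\item Heskes, T. (1999). Energy functions for self-organizing maps. In \emph{Kohonen Maps}. Elsevier.
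\item Lepetz, D., N\'emoz-Gaillard, M., and Aupetit, M. (2006). Concerning the differentiability of the energy function in vector quantization algorithms. arXiv:cs/0604046.
\item Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer.
\item Martinetz, T., Berkovich, S., and Schulten, K. (1993). ``Neural-gas'' network for vector quantization and its application to time-series prediction. \emph{IEEE Transactions on Neural Networks}, 4:558--569.
\item Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley.
\item Pag\`es, G. (1998). A space quantization method for numerical integration. \emph{Journal of Computational and Applied Mathematics}, 89:1--38.
\item Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press.
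\item Shapley, L. S. (1971). Cores of convex games. \emph{International Journal of Game Theory}, 1:11--26.
\end{list}

\end{document}
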